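# Learning from Data of Arbitrarily Varying Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a classifier can be learned when the label errors come from any process that does not look at the instances. The errors may be dependent, may have unknown rates, or may be picked by an adversary from a given set of patterns. For every such noise model and every bound on the bracketing entropy of the hypothesis class, one criterion gives the minimax error, up to universal constants and an additive logarithm in the entropy. An optimal learner chooses the hypothesis whose mistakes compress best.

## 1 Introduction

Training labels often come from annotators or instruments that differ in reliability. Crammer, Kearns and Wortman [1] asked for a general theory of such data. In their classification model the sample is split into piles, and the labels of each pile are flipped independently at a known rate. They bound the error of empirical risk minimization on the $k$ cleanest piles and optimize over $k$. This leaves open what the best learner can do. It also omits much of what makes quality variable: rates are seldom known, they drift, and errors come in bursts.

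Later work treats more general sources [2, 3], combinations of known corruptions [4], and unknown corruptions [5, 6]. In a multitask model, not knowing the quality of the sources can be unavoidably costly [7, 8]. Generalization bounds survive weak dependence [9]. Minimax rates under entropy conditions are known for independent noise, which may even depend on the instance [10, 11]. We know of no earlier matching bounds that allow an arbitrary joint law for the errors.

We give such bounds for every *set* of joint laws. Assign each example an independent uniform time $\omega_i\in[0,1]$. Let $\hat\eta_i$ be the conditional probability that label $i$ is wrong, given which labels with later times are wrong. Let $\varphi(t)$ bound the bracketing entropy of the class at scale $t$. Then error of order $\epsilon$ is attainable for all such classes if and only if, with high probability under every mixture of the permitted laws,

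$$\sum_{i:\ t\le\omega_i<\epsilon}(1-2\hat\eta_i)^2\ \gtrsim\ \varphi(t)\qquad\text{for some }t<\epsilon. \tag{1}$$

The two directions differ by universal constant factors in $\epsilon$, in $\varphi$, and in the argument of $\varphi$. We assume $\varphi\ge 8\ln n$, where $n$ is the sample size. Error is measured up to exchanging the two class names, which a general noise process can hide.

The criterion has several consequences:

- Every stationary ergodic error process other than fair coin tossing permits the same rate as clean data, even if each label is wrong with probability $1/2$.
- An adversary confined to any $e^{-D}$ fraction of all error patterns does no more harm, for finite classes, than leaving about $D$ clean examples.
- With piles of unknown reliability, the minimax learning curve can drop abruptly. Similar drops appear in the upper bounds of [12], where the hypothesis class causes them. Here they come from the noise and bind every learner.

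## 2 Compressing Corrupted Coins

We first study $n$ coin flips with an arbitrary joint law. In Section 3 these will indicate the wrong labels, and the mistakes of a hypothesis will be a corrupted copy of them. We therefore need a score that separates lightly corrupted copies from heavily corrupted ones.

### 2.1 Problem Description

Throughout, $n\ge4$ and $0<\epsilon\le1/16$. Let $\xi\in\{0,1\}^n$ have law $Q$. For a partial string $z\in\{0,1,*\}^n$ with $k$ revealed coordinates, put

$$L_Q(z)=2^k\,Q(\xi\text{ agrees with }z\text{ on the revealed coordinates}).$$

Let $\omega_1,\dots,\omega_n$ be independent uniform times, independent of $\xi$. Let $Z_t$ be $\xi$ with the coordinates in $S_t=\{i:\omega_i<t\}$ erased, and define

$$R_t=\ln L_Q(Z_t).$$

This is the number of nats saved by encoding the surviving coins with $Q$ instead of treating them as fair.

Let $Q_\sigma$ be the law of $\xi$ after each bit is flipped independently with probability $\sigma$, and let $\tilde Q=\int_0^1Q_\sigma\,d\sigma$. Our score is the strictly positive function $A_Q=L_{\tilde Q}$. Since

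$$\sigma^k(1-\sigma)^{n-k}\le\binom nk^{-1}=(n+1)\int_0^1u^k(1-u)^{n-k}\,du,$$

we have

$$L_{Q_\sigma}\le(n+1)A_Q\qquad\text{for all }\sigma\in[0,1]. \tag{2}$$

A *$(w,\tau)$-corruption* of $\xi$ acts independently on each coordinate. It erases with probability $w$, flips with probability $\tau$, and otherwise does nothing. For $0<t\le1/16$, we call it

- *$t$-light* if $w\le t/16$ and $\tau\le(t/16)^2$;
- *heavy* if $\min(\tau,\,1-w-\tau)\ge4\epsilon$.

Write $\|U\|_p=(\mathrm E\,U^p)^{1/p}$, also for negative $p$. For fixed $\xi$, with $r$ denoting its corrupted copy, define

$$\lambda_{Q,t}(\xi)=\min_{t\text{-light}}\|A_Q(r)\|_{-1},\qquad \psi_Q(\xi)=\max_{\text{heavy}}\|A_Q(r)\|_{1/2}.$$

By Markov's inequality, a light copy rarely scores far below $\lambda_{Q,t}(\xi)$, and a heavy copy rarely scores far above $\psi_Q(\xi)$. Our goal is to compare these thresholds with $e^{R_t}$ and $e^{R_\epsilon}$.

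### 2.2 Comparing Flips with Erasures

Both comparisons follow from one inequality. Extend a function $a$ on $\{0,1\}^n$ multilinearly to $[0,1]^n$. Let $\theta\in(0,1)$ and $\theta'\in[0,1]$ be finitely valued random variables with common mean $\mu$, and suppose that

$$\mathrm E\,\frac{(\theta-\mu)^2}{\min(\theta,1-\theta)}\le\frac{\operatorname{Var}\theta'}{4}. \tag{3}$$

Consider first a positive function $a$ of one bit. Put $U=a(\theta)$, $U'=a(\theta')$, $M=a(\mu)$ and $a_+=\max(a(0),a(1))$. Both $U$ and $U'$ have mean $M$. With $\Delta=\mathrm E[(U-M)^2/U]$, expanding the square gives $\mathrm E[M/U]=1+\Delta/M$. Hence

$$\|U\|_{-1}\ge M-\Delta,\qquad\text{while}\qquad \|U'\|_{1/2}=M-\operatorname{Var}\sqrt{U'}.$$

We have $U\ge a_+\min(\theta,1-\theta)$. Also $|\sqrt u-\sqrt v|\ge|u-v|/(2\sqrt{a_+})$ on $[0,a_+]$. So (3) gives

$$\Delta\le\frac{(a(1)-a(0))^2\operatorname{Var}\theta'}{4a_+}=\frac{\operatorname{Var}U'}{4a_+}\le\operatorname{Var}\sqrt{U'},$$

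and therefore $\|U\|_{-1}\ge\|U'\|_{1/2}$.

For $n$ bits, take independent copies $\theta_i$ and $\theta'_i$. Let a second subscript name the variables being averaged. Then

$$\|a(\theta_{<n},\theta_n)\|_{-1}\ \ge\ \Big\|\,\|a(\theta_{<n},\theta_n')\|_{1/2;\,\theta_n'}\Big\|_{-1;\,\theta_{<n}}\ \ge\ \Big\|\,\|a(\theta_{<n},\theta_n')\|_{-1;\,\theta_{<n}}\Big\|_{1/2;\,\theta_n'}.$$

The first step is the one-bit case. The second is the concavity of $\|\cdot\|_{-2}$ on positive functions (the reverse Minkowski inequality), applied to $\sqrt a$. Induction on $n$ handles the inner norm, and continuity allows $a$ to have zeros. This proves the following lemma.

**Lemma 1** *If (3) holds, then every nonzero $a:\{0,1\}^n\to[0,\infty)$ satisfies*

$$\|a(\theta_1,\dots,\theta_n)\|_{-1}\ge\|a(\theta_1',\dots,\theta_n')\|_{1/2}.$$

To apply it, fix $\xi$ and a law $Q'$, and set $a(e)=2^nQ'(\xi\oplus e)$. Then

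$$L_{Q'_\sigma}(z)=a(\theta_1,\dots,\theta_n),\qquad\text{where}\quad\theta_i=\begin{cases}\sigma& z_i=\xi_i,\\ 1/2& z_i=*,\\ 1-\sigma& z_i=1-\xi_i.\end{cases} \tag{4}$$

**Light corruptions.** Take $Q'=Q$. Let $\theta'$ equal $1/2$ with probability $t$ and $0$ otherwise, so that $a(\theta_1',\dots,\theta_n')$ is distributed as $L_Q(Z_t)$ given $\xi$. Let $\theta$ equal $\sigma,\ 1/2,\ 1-\sigma$ with probabilities $1-w-\tau,\ w,\ \tau$.

Put $c=w/2+\tau\le t/30$. The two means agree when $\sigma=(t/2-c)/(1-2c)$, which lies in $[t/2-t/30,\ t/2]$. The left side of (3) is at most

$$\frac{(t/30)^2}{t/3}+\frac w2+\frac{\tau}{t/3}\ \le\ \frac t{300}+\frac t{32}+\frac{3t}{256}\ <\ \frac t{20}.$$

The right side is $t(1-t)/16>t/20$. By Lemma 1, (4) and (2),

$$(n+1)\,\lambda_{Q,t}(\xi)\ \ge\ \Big(\mathrm E\big[\sqrt{L_Q(Z_t)}\ \big|\ \xi\big]\Big)^2. \tag{5}$$

**Heavy corruptions.** Here $\tau/(1-w)\in[4\epsilon,1-4\epsilon]$. We can therefore generate $r$ by first flipping at rate $4\epsilon$, to get a string $y$, and then corrupting $y$ further. By (4) and multilinearity, $\mathrm E[L_{Q_\sigma}(r)\mid y]=L_{Q_{\sigma'}}(y)$ for some $\sigma'\in[0,1]$. Using (2) and integrating over $\sigma$ gives $\mathrm E[A_Q(r)\mid y]\le(n+1)A_Q(y)$. By Jensen's inequality,

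$$\psi_Q(\xi)\le(n+1)\|A_Q(y)\|_{1/2}.$$

Now take $Q'=\tilde Q$, and let $\theta'$ be Bernoulli with mean $4\epsilon$. Let $\theta$ equal $1/2$ with probability $\epsilon$, and otherwise equal $\sigma=3.5\epsilon/(1-\epsilon)\in[3.5\epsilon,4\epsilon]$. The means agree, and (3) holds because $\epsilon/2+\epsilon/14\le\epsilon(1-4\epsilon)$. With $B=L_{\tilde Q_\sigma}(Z_\epsilon)$, Lemma 1 gives

$$\psi_Q(\xi)\le\frac{n+1}{\mathrm E[1/B\mid\xi]}.$$

Finally, let $\xi\sim Q$. The last display implies $\mathrm E[\psi_Q(\xi)/B]\le n+1$. Also $\mathrm E[B/L_Q(Z_\epsilon)]\le1$, since given $S_\epsilon$ this is a likelihood ratio with the true law in the denominator. The Cauchy–Schwarz inequality combines these two bounds. Together with (5), we obtain the result of this section.

**Theorem 1** *For every law $Q$ and all $t,\epsilon\in(0,1/16]$, if $\xi\sim Q$ then*

$$\mathrm E\sqrt{\frac{e^{R_t}}{\lambda_{Q,t}(\xi)}}\le\sqrt{n+1}\qquad\text{and}\qquad \mathrm E\sqrt{\frac{\psi_Q(\xi)}{e^{R_\epsilon}}}\le\sqrt{n+1}.$$

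The theorem does not need $R_t$ to be concentrated. The thresholds move with the realized $\xi$, and each comparison loses only $O(\ln n)$ nats even when $R_t$ fluctuates on the scale $n$.

Lemma 1 is a variant of reverse hypercontractivity, and its tensorization is the usual one [13]. Related inequalities give coding converses in [14]. Samorodnitsky [15] compares flips with erasures through norms and entropies. Posobin and Shen [16] show that random flips increase Kolmogorov complexity, with error terms of order at least $\sqrt n$.

## 3 Classification with Arbitrary Label Noise

The instances $X_1,\dots,X_n$ are drawn independently from $P$. The learner sees them together with labels

$$Y_i=f(X_i)\oplus\xi_i,$$

where the target $f$ belongs to a class $\mathcal H$. The string $\xi$ is independent of the instances. Its law is an unknown member of a known, arbitrary, nonempty set $\mathcal Q$, whose closed convex hull we denote by $\bar{\mathcal Q}$. The model of [1] is the case of a single product law.

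If $\xi$ and its complement have the same law, then $f$ cannot be told from $1-f$. We therefore use the error

$$\bar e(h)=\min\{P(h\ne f),\ P(h=f)\}.$$

Once this is small, $O(\ln n)$ trusted labels settle the remaining bit with probability $1-1/n$.

A partial classifier $b$, with values in $\{0,1,*\}$, *$t$-approximates* $f$ if

$$P(b=*)\le t\qquad\text{and}\qquad P(b=1-f)\le t^2.$$

Let $\varphi:(0,1]\to[8\ln n,\infty)$ be nonincreasing. We say that $(\mathcal H,P)$ has *profile* $\varphi$ if, for each $t$, some list of at most $e^{\varphi(t)}$ partial classifiers contains a $t$-approximation of every $f\in\mathcal H$. We discard list members that approximate nothing.

A partial classifier that never contradicts $f$ is a bracket containing $f$. So a bound $\varphi$ on the bracketing entropy is a profile. Covers of radius $t^2$ also supply such lists. The learner is given the lists and needs no other knowledge of $P$.

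Put $J=\lceil2\log_2n\rceil\le n$ and $t_j=2^{-j}\epsilon$. For a function $g$, define

$$\Gamma(\epsilon,g)=\sup_{Q\in\bar{\mathcal Q}}\ \Pr_{\xi\sim Q}\big[R_{t_j}-R_\epsilon<g(t_j)\ \text{ for all }j=1,\dots,J\big].$$

We show that this quantity governs the minimax probability of failure.

### 3.1 Choosing a Least Favorable Law

Write $\varphi_j=\varphi(t_j/16)$. Call a string $\xi$ *good for $Q$* if

$$\lambda_{Q,t_j}(\xi)\ge e^{13\varphi_j}\,\psi_Q(\xi)\qquad\text{for some }j\in\{1,\dots,J\}.$$

Let $\xi\sim Q\in\bar{\mathcal Q}$. By Theorem 1 and Markov's inequality, $\psi_Q(\xi)\le n^4e^{R_\epsilon}$ except with probability $1/n$. Likewise $e^{R_{t_j}}\le n^6\lambda_{Q,t_j}(\xi)$ for all $j$, except with probability $J/n^2\le1/n$. When these bounds hold, $R_{t_j}-R_\epsilon\ge23\varphi_j$ implies that $\xi$ is good. Setting $G(Q',Q)=Q(\xi\text{ is not good for }Q')$, we get

$$G(Q,Q)\le\Gamma\big(\epsilon,23\varphi(\cdot/16)\big)+2/n.$$

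The learner does not know $Q$, so it needs one score that serves for every law. We use Ky Fan's inequality [17]. It states that if $C$ is compact and convex, and $G:C\times C\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second, then some $x\in C$ satisfies $\sup_yG(x,y)\le\sup_yG(y,y)$. Levin's neutral measure [18] rests on a similar fixed-point idea.

Our $G$ is linear in $Q$. The thresholds $\lambda_{Q',t}(\xi)$ and $\psi_{Q'}(\xi)$ are continuous in $Q'$, being extrema of jointly continuous functions over compact sets of pairs $(w,\tau)$. Failing to be good is a finite conjunction of strict inequalities between them. Hence $G$ is lower semicontinuous in $Q'$, and Ky Fan's inequality applies on $\bar{\mathcal Q}$.

**Lemma 2** *There is a law $Q^*\in\bar{\mathcal Q}$ such that, for every $Q\in\mathcal Q$,*

$$Q(\xi\text{ is not good for }Q^*)\le\Gamma\big(\epsilon,23\varphi(\cdot/16)\big)+2/n.$$

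### 3.2 Assembling the Learner

Let $\mathcal B_j$ be the list of $(t_j/16)$-approximations, so that $|\mathcal B_j|\le e^{\varphi_j}$. The learner is a minimum description length rule in the sense of [19]:

1. For each $j\le J$ and $b\in\mathcal B_j$, form the string of mistakes $r_b$. Its $i$th entry is $*$ if $b(X_i)=*$, and $Y_i\oplus b(X_i)$ otherwise.
2. Choose the pair $(j,b)$ maximizing the penalized score $e^{-10\varphi_j}A_{Q^*}(r_b)$.
3. Output any classifier $\hat h$ that agrees with $b$ wherever $b\ne*$.

Condition on a string $\xi$ that is good for $Q^*$, and write $\psi=\psi_{Q^*}(\xi)$. The instances are independent of $\xi$. So $r_b$ is a $(w,\tau)$-corruption of $\xi$, with $w=P(b=*)$ and $\tau=P(b=1-f)$.

If this corruption is heavy, Markov's inequality for $\sqrt{A_{Q^*}(r_b)}$ shows that the penalized score of $(j,b)$ reaches $\psi$ with probability at most $e^{-5\varphi_j}$. Summing over all heavy pairs gives at most $Jn^{-4}\le n^{-3}$.

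Now take the index $j$ that makes $\xi$ good, and a member $b\in\mathcal B_j$ that approximates $f$. Its corruption is $t_j$-light. Markov's inequality for $1/A_{Q^*}(r_b)$ shows that its penalized score is at most $\psi$ with probability at most $e^{-3\varphi_j}\le n^{-3}$.

So, except with probability $2n^{-3}$, the chosen pair is not heavy. In that case

$$\bar e(\hat h)\le\min(\tau,1-w-\tau)+w<5\epsilon.$$

Combining this with Lemma 2 proves the upper bound.

**Theorem 2** *Let $\mathcal Q$ be any noise model and let $(\mathcal H,P)$ have profile $\varphi$. For every $f\in\mathcal H$ and $Q\in\mathcal Q$, the learner above satisfies*

$$\Pr[\bar e(\hat h)\ge5\epsilon]\ \le\ \Gamma\big(\epsilon,\,23\varphi(\cdot/16)\big)+3/n.$$

For a class of VC dimension $d\ge1$, under the usual measurability conditions, the lists can be built from the sample. Haussler's bound [20] gives a cover of radius $u$ and size at most $e(d+1)(2e/u)^d$ under any distribution. Choose such covers from $\mathcal H$ for the empirical distribution, as a function of the unordered instances only.

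Condition on the unordered instances. The positions where a list member $b$ differs from $f$ then form a uniformly random set of a fixed size $\tau n$. A binomial with parameters $(n,\tau)$ equals $\tau n$ with probability at least $1/(n+1)$. So the conditional failure probability $2n^{-3}$ grows by a factor of at most $n+1$, and stays below $1/n$. On success, the empirical version of $\bar e(\hat h)$ is less than $4\epsilon$.

It remains to pass to the true error. The relative deviation bound of [21] applies when $\epsilon n$ exceeds a universal multiple of $d\ln(1/\epsilon)+\ln n$. It says that, with probability $1-1/n$, every set $\{h\ne f\}$ or $\{h=f\}$ with $h\in\mathcal H$ and mass at least $8\epsilon$ has empirical mass at least $4\epsilon$.

**Corollary 1** *There is a universal $C$ with the following property. Let $\mathcal H$ have VC dimension $d$, let $\varphi(t)=C(d\ln(2/t)+\ln n)$, and suppose $\epsilon n\ge\varphi(\epsilon)$. Then a learner with no knowledge of $P$ achieves, for all $P$, $f\in\mathcal H$ and $Q\in\mathcal Q$,*

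$$\Pr[\bar e(\hat h)\ge8\epsilon]\le\Gamma\big(\epsilon,23\varphi(\cdot/16)\big)+4/n.$$

### 3.3 A Matching Lower Bound

We construct a class whose fine details absorb whatever information the labels carry. The argument is a multiscale form of soft covering [22].

Put $k_j=\varphi(2t_j)$. Let $\mathcal E$ be the event that $R_{t_j}-R_\epsilon<k_j/2$ for all $j\le J$. Fix $Q\in\bar{\mathcal Q}$ with

$$\Pr[\mathcal E]\ge\Gamma\big(\epsilon,\varphi(2\,\cdot)/2\big)-1/n.$$

**The class.** The instance space has disjoint finite regions $\mathcal X_1,\dots,\mathcal X_J$, and $P$ spreads mass $t_j$ uniformly on $\mathcal X_j$. Two further points have masses $t_J$ and $1-\epsilon$. We couple instances and times so that $X_i\in\mathcal X_j$ exactly when $t_j\le\omega_i<t_{j-1}$, where $t_0=\epsilon$. The two further points correspond to $\omega_i<t_J$ and to $\omega_i\ge\epsilon$.

Let $N_0$ be the power of two in $[n,2n)$. For $j\ge1$, let $N_j$ be the largest power of two not exceeding $e^{k_j}$. Build a forest with $N_j$ nodes at depth $j$, for $0\le j\le J$, in which nodes of equal depth have equally many children.

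Give each node at depth $j\ge1$ an independent, uniformly random binary function on $\mathcal X_j$. A leaf defines a classifier by using the functions along its path, with value $0$ at the two further points. These classifiers form $\mathcal H$.

A node at depth $j$ defines a bracket of mass at most $t_j$ containing all leaves below it. For $t_j\le t<t_{j-1}$ we use these $N_j\le e^{\varphi(t)}$ brackets. For $t<t_J$ we use the leaves themselves, and for $t\ge\epsilon$ one bracket suffices. So the bracketing entropy is at most $\varphi$.

Take the regions large enough that each of the following has probability at least $1-1/n$:

- The sample is *regular*: $S_{t_J}$ is empty, and no point of any $\mathcal X_j$ is drawn twice.
- The forest is *separated*: any two nodes at depth one carry functions that disagree on at least $2/5$ of $\mathcal X_1$.

In a separated forest, leaves under different roots are at distance at least $\epsilon/5$ in the pseudometric defining $\bar e$. A classifier with error below $\epsilon/10$ therefore identifies the root of the target.

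**The root is hidden.** Draw the target uniformly from the leaves, and fix a regular sample $X$. Let $\nu$ be the law of $\xi$ after the bits in $S_\epsilon$ are replaced by fair coins. Under target $f$, the labels have density

$$\ell_f(y)=e^{R_0-R_\epsilon},\qquad\text{evaluated at }\xi^f=y\oplus f(X),$$

with respect to $\nu$. Let $\ell_f'(y)$ equal $\ell_f(y)$ if $\xi^f$ satisfies $\mathcal E$, and $0$ otherwise. For a root $v$, let $\Lambda_v(y)$ be the average of $\ell_f'(y)$ over the leaves below $v$.

Fix $y$ with $\nu(y)>0$, and take expectations over the forest. The string $\xi^f$ equals $y$ outside $S_\epsilon$ and is uniform inside it. Hence $m(y)=\mathrm E\,\ell_f'(y)$ does not depend on $f$ and is at most $1$. Moreover

$$\sum_y\nu(y)m(y)=\Pr[\mathcal E\mid X].$$

Consider leaves $f,f'$ below $v$ whose last common ancestor has depth $j$. If $j=0$, then $\ell'_f$ and $\ell'_{f'}$ are independent. If $j\ge1$, then given $f$, the string $\xi^{f'}$ equals $\xi^f$ outside $S_{t_j}$ and is uniform inside it. So $\mathrm E[\ell_{f'}\mid f]$ is $e^{R_{t_j}-R_\epsilon}$ evaluated at $\xi^f$. The truncation in $\ell_f'$ then gives

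$$\mathrm E[\ell_f'\,\ell'_{f'}]\le e^{k_j/2}.$$

Such pairs make up a fraction at most $N_0/N_j\le4ne^{-k_j}$ of all pairs below $v$. Since $k_j\ge8\ln n$,

$$\operatorname{Var}\Lambda_v(y)\le\sum_{j=1}^J4ne^{-k_j/2}\le\frac4{n^2},\qquad\text{and so}\qquad \mathrm E\,|\Lambda_v(y)-m(y)|\le\frac2n .$$

Let $\hat v$ be the Bayes guess of the root, given the forest, the sample and the labels. Averaged over forests, its probability of error given $X$ is at least

$$\mathrm E\sum_y\nu(y)\,\frac1{N_0}\sum_{v\ne\hat v}\Lambda_v(y)\ \ge\ \Big(1-\frac1{N_0}\Big)\Pr[\mathcal E\mid X]-\frac2n .$$

Averaging over $X$, the Bayes error is at least $\Pr[\mathcal E]-4/n$. So some separated forest has Bayes error at least $\Pr[\mathcal E]-5/n$. Fix that forest. The failure probability of any learner is linear in $Q$, so its supremum over $\mathcal Q$ equals its supremum over $\bar{\mathcal Q}$. This completes the proof of the converse.

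**Theorem 3** *For every noise model $\mathcal Q$, profile $\varphi$ and $\epsilon\le1/16$, there is a pair $(\mathcal H,P)$ with bracketing entropy at most $\varphi$ such that every learner, even a randomized one that knows $P$, satisfies*

$$\sup_{f\in\mathcal H,\ Q\in\mathcal Q}\Pr[\bar e(\hat h)\ge\epsilon/10]\ \ge\ \Gamma\big(\epsilon,\,\varphi(2\,\cdot)/2\big)-6/n.$$

### 3.4 The Effective Sample Size

We now put the two theorems in the form (1). Let $\hat\eta_i$ be the conditional probability under $Q$ that $\xi_i=1$, given the times and the bits with later times. Set

$$\gamma_i=1-2\hat\eta_i,\qquad V(t,\epsilon)=\sum_{i:\ t\le\omega_i<\epsilon}\gamma_i^2 .$$

By the chain rule, $e^{R_t-R_\epsilon}$ is the product of the factors $1+\gamma_i(-1)^{\xi_i}$ over the same indices. Given the bits with later times, each factor has mean $1+\gamma_i^2\le e^{\gamma_i^2}$. Its inverse square root has mean

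$$\tfrac12\big(\sqrt{1+\gamma_i}+\sqrt{1-\gamma_i}\big)\le e^{-\gamma_i^2/8}.$$

So both $e^{R_t-R_\epsilon-V}$ and $e^{V/8-(R_t-R_\epsilon)/2}$ have mean at most $1$. By Markov's inequality, with probability $1-2/n$ every $t\in\{t_1,\dots,t_J\}$ satisfies

$$V(t,\epsilon)/4-4\ln n\ \le\ R_t-R_\epsilon\ \le\ V(t,\epsilon)+2\ln n .$$

Define $\Gamma_V$ like $\Gamma$, with $V(t_j,\epsilon)$ in place of $R_{t_j}-R_\epsilon$. Since $\varphi\ge8\ln n$, Theorems 2 and 3 give our main result.

**Theorem 4** *Let $\rho(\epsilon)$ be the minimax probability of error at least $\epsilon$ under $\mathcal Q$, in the worst case over pairs $(\mathcal H,P)$ with profile $\varphi$. For every $\mathcal Q$, $\varphi$ and $\epsilon\le1/16$,*

$$\rho(5\epsilon)\le\Gamma_V\big(\epsilon,\,94\varphi(\cdot/16)\big)+\frac5n,\qquad \rho(\epsilon/10)\ge\Gamma_V\big(\epsilon,\,\varphi(2\,\cdot)/4\big)-\frac8n .$$

### 3.5 Label Noise Examples

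In these examples we assume $\varphi(t/2)\le C\varphi(t)$, and implied constants may depend on $C$. In the first two, $V$ is a sum of independent terms in $[0,1]$, so Chernoff bounds let us replace it by its mean.

**Piles with known rates.** If pile $k$ has size $n_k$ and noise rate $\eta_k$, then $\mathrm EV=(\epsilon-t)\,n_{\rm eff}$, where $n_{\rm eff}=\sum_kn_k(1-2\eta_k)^2$. The minimax error solves

$$n_{\rm eff}\,\epsilon\asymp\varphi(\epsilon). \tag{6}$$

Every pile contributes, and we recover the familiar form of the rates for independent noise [4, 10, 11].

**Piles of unknown reliability.** Take $K$ piles of size $m$. Each is independently clean with probability $\alpha\le2^{-m}$, and otherwise labeled by fair coins.

Suppose $j<m$ bits of a pile have been revealed. They are all zero with probability $p_j=\alpha+(1-\alpha)2^{-j}\in[2^{-j},2^{1-j}]$. In that case the next bit has $\gamma=\alpha/p_j$, and otherwise $\gamma=0$. So $\mathrm E\gamma^2\asymp\alpha^22^j$, and a pile contributes less than $1$ to $V$. For a bit with time $u$ we have $\mathrm E2^j=(2-u)^{m-1}$. Integrating over $u$, and writing $D=K\alpha^22^m$,

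$$\mathrm EV(t,\epsilon)\asymp D\,\big[(1-t/2)^m-(1-\epsilon/2)^m\big].$$

If $D$ is a small multiple of $\varphi(1/m)$, this is a small multiple of $\varphi(t)$ at every $t$, and the minimax error is a constant. If $D$ is a large multiple of $\varphi(1/m)$, the error solves (6) with $n_{\rm eff}=Dm$ and is $O(1/m)$.

Thus a constant-factor increase in the number of piles takes the error from a constant to $O(1/m)$. Past that point, the data are worth about $2^m$ times what their marginal noise rate suggests. The example also shows why (1) needs the second scale $t$: even constant accuracy requires paying the entropy at scale $1/m$.

**Stationary noise.** Let $\xi$ be a segment of a two-sided stationary ergodic process. Let $\gamma_i^\infty$ be the conditional mean of $(-1)^{\xi_i}$ given all other bits, and put $v=\mathrm E(\gamma_0^\infty)^2$. This is a quadratic analogue of the deficit in erasure entropy [23].

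For fixed $k$, an interior bit with time below $\epsilon$ has its $2k$ nearest neighbors revealed before it, except with probability $2k\epsilon$. Martingale convergence then gives $\gamma_i-\gamma_i^\infty\to0$ in $L^2$, on average over such bits, as $\epsilon\to0$ and $n\to\infty$. If also $\epsilon n\to\infty$, the ergodic theorem gives

$$V(t,\epsilon)=(\epsilon-t)nv+o(\epsilon n)$$

in probability, for $t=0$ and $t=\epsilon/2$. So, for $v>0$, (6) holds asymptotically with $n_{\rm eff}=nv$.

We have $v=0$ only if every bit is fair given the others, that is, only for independent fair coins. A symmetric Markov chain with neighbor correlation $\beta$ makes each label wrong with probability $1/2$, yet has $v=2\beta^2/(1+\beta^2)$.

**An adversary with limited choices.** Let $\mathcal Q$ contain all laws on an arbitrary set of at most $2^ne^{-D}$ error patterns. For such a law $Q$, put $g=\sqrt{2^nQ}$, and let $\Pi$ average over the coordinates in $S_\epsilon$. Using the uniform measure on the cube on the right,

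$$\mathrm E_Q\,e^{-(R_0-R_\epsilon)/2}=\mathrm E\big[\Pi g\,\sqrt{\Pi (g^2)}\big]\le\sqrt{\mathrm E(\Pi g)^2}\le\|g\|_{2-\epsilon}\le e^{-\epsilon D/4}.$$

The first inequality is Cauchy–Schwarz and the last is Hölder's. The middle one is the hypercontractive inequality [24], since $\mathrm E(\Pi g)^2$ is the noise stability of $g$ at correlation $1-\epsilon$.

Since $R_{t_J}=R_0$ with probability at least $1-1/n$, Theorem 2 gives error $O(\ln(n|\mathcal H|)/D)$ for every finite class. Corollary 1 gives $O(d\ln n/D)$ for VC classes. No other structure of the adversary's set is needed.

**Several candidate models.** Suppose $\mathcal Q$ is a union of $M$ models, and write $Q\in\bar{\mathcal Q}$ as a mixture of laws $Q_k$ from their closed convex hulls. Components of weight below $1/(Mn)$ have total weight at most $1/n$. For any other component, $L_Q\ge L_{Q_k}/(Mn)$ everywhere, and $L_Q(Z_\epsilon)\le nL_{Q_k}(Z_\epsilon)$ with $Q_k$-probability at least $1-1/n$. Writing $\Gamma_k$ for the function $\Gamma$ of the $k$th model,

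$$\Gamma(\epsilon,g)\le\max_k\Gamma_k\big(\epsilon,\ g+\ln(Mn^2)\big)+2/n.$$

So not knowing which model holds costs only an additive $O(\ln(Mn))$ in the entropy.

## 4 Further Research

Theorem 3 exhibits a hard class for each entropy profile. It does not say that every class with that profile is hard. In particular, Corollary 1 cannot be improved using the entropy bound alone, but VC classes have more structure. The factor $\ln(1/\epsilon)$ is necessary for them under independent noise at a constant rate [11] and can be removed for clean data [25]. We do not know exactly which noise processes allow its removal.

Our results concern information only. The law $Q^*$ comes from a fixed-point argument, and the learner searches whole lists. It would be useful to identify noise models for which the criterion (1) can be met efficiently.

Finally, the independence of $\xi$ from the instances is what turns a wrong hypothesis into a random corruption. The piles labeled by nearby functions in Section 4 of [1] lack this independence. A theory combining that kind of error with arbitrary dependence remains open.
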